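\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\OO}{\mathcal O}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\g}{\mathfrak g}
\newcommand{\En}{\mathcal E}
\newcommand{\B}{\mathcal B}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Iso}{\mathrm{ISO}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\title{A Threshold at the Dimension for Moment Relaxations\\ of Procrustes Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Procrustes matching (PM) asks for the orthogonal transformation and relabeling which bring two clouds of $n$ points in $\RR^d$ closest together. Dym and Lipman proved that a semi-definite relaxation solves noiseless PM for generic shapes which are asymmetric or bilaterally symmetric, and observed that it can fail on other shapes. We determine, to within one level, how far this relaxation must be lifted in order to be accurate on all shapes and at all noise levels.

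The level of a relaxation is its degree in the permutation variables, and our relaxations include the non-negativity of products of these variables. At level $d$, with no assumption on the clouds, the solutions of zero cost project exactly onto the convex hull of the exact matchings, and the Procrustes distance of every pair is approximated within a factor $4d$. The factor drops to $1+\eps$ at level $O(d\eps^{-2}\log(d/\eps))$. In contrast, for every $d\ge3$ the approximation ratio at level $d-2$ is unbounded as $n$ grows, even if moments of any fixed degree in the orthogonal variable are allowed. Level $d-1$ is left open. The lower bound rests on a signed measure on the orthogonal group which is non-negative against squares of solutions of a differential equation.
\end{abstract}

\section{Introduction}

Shapes are commonly stored as point clouds $P,Q\in\RR^{d\times n}$, whose columns are listed in an arbitrary order and written in an arbitrary frame. Comparing them leads to the \emph{Procrustes matching} (PM) problem
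\begin{equation}\label{e:pm}
\dist^2(P,Q)=\min\bigl\{\|RP-QX\|_F^2:\ R\in\OO(d),\ X\in\Pi_n\bigr\},
\end{equation}
where $\Pi_n$ is the set of permutation matrices. Rigid registration has $d=3$, and spectral embeddings of non-rigid shapes lead to larger $d$.

Maron et al.\ \cite{Maron} introduced a semi-definite relaxation of \eqref{e:pm}, called PM-SDP. Dym and Lipman \cite{DL} explained its success when $\dist(P,Q)=0$: the orthogonal coordinates of its minimizers form the convex hull of the true orthogonal solutions. Their theorem needs distinct points, a simple spectrum for $PP^T$, and a condition called faithfulness. A simple spectrum excludes every shape with a rotational symmetry of order three or more, and their experiments show failures without it. Noise is treated in \cite{DL} by a limiting argument around a fixed noiseless pair.

This leaves a basic question. Can a moment relaxation of polynomial size be trusted on \emph{every} input, whatever its symmetries and whatever the noise? If so, which degree is needed? A natural test is whether the relaxation approximates $\dist(P,Q)$ within a factor depending only on $d$. Such a guarantee detects congruence exactly, and remains meaningful however small the noise is.

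\subsection{Main results}

In Section~\ref{s:relax} we define relaxations PM-SDP$(k,r)$ which use moments of degree at most $k$ in $X$ and at most $2r$ in $R$. We call $k$ the \emph{level}. The size is $n^{O(k)}d^{O(r)}$, and PM-SDP$(2,1)$ contains all constraints of PM-SDP. A feasible point is a linear functional $\mu$, and the optimal value is denoted by $\dist_{k,r}^2(P,Q)$. Let $\Iso(P,Q)$ be the set of \emph{exact solutions}, that is, of pairs $(R,X)\in\OO(d)\times\Pi_n$ with $RP=QX$.

At level $d$, exact recovery holds for all symmetry groups.

\begin{theorem}\label{t:exact}
Let $k\ge d\ge2$ and $r\ge1$. For all $P,Q\in\RR^{d\times n}$,
\[
\bigl\{(\mu[R],\mu[X]):\ \mu\text{ is feasible and has objective }0\bigr\}=\conv\Iso(P,Q).
\]
\end{theorem}

The same relaxation is accurate for every amount of noise.

\begin{theorem}\label{t:approx}
Let $k\ge d\ge2$ and $r\ge1$. For all $P,Q\in\RR^{d\times n}$,
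\[
\dist_{k,r}(P,Q)\le\dist(P,Q)\le 4d\cdot\dist_{k,r}(P,Q).
\]
For $d=3$ the factor can be replaced by $8$. There is an absolute constant $C$ such that, if $0<\eps\le1$ and $k\ge Cd\eps^{-2}\log(d/\eps)$, it can be replaced by $1+\eps$.
\end{theorem}

Our main result is that two levels lower there is no such guarantee at all.

\begin{theorem}\label{t:lower}
Let $d\ge3$, $1\le k\le d-2$, $r\ge1$ and $\Lambda>0$. There are $n$ and a non-empty open set of pairs $P,Q\in\RR^{d\times n}$ for which
\[
\dist(P,Q)>\Lambda\cdot\dist_{k,r}(P,Q).
\]
\end{theorem}

So the first level with a bounded approximation ratio is $d-1$ or $d$. Moment hierarchies are usually run at even degrees, and for even $d$ and even $k$ the ratio is bounded \emph{if and only if} $k\ge d$.

The clouds in Theorem~\ref{t:lower} sample concentric spheres which carry small, rapidly oscillating ripples. No rotation aligns most of the ripples. However, $d-2$ correspondences leave a circle of rotations undetermined, and averaging over this circle hides almost all ripples. The semi-definite constraints are harder to satisfy, because they involve sums over all tuples of correspondences. We show that all these sums solve one differential equation on a rotation subgroup. After rescaling, their Fourier transforms lie near an algebraic hypersurface, and a hypersurface meets few short integer combinations of random frequencies.

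\paragraph{Related work.}
The relaxations combine those of Lasserre \cite{Las} and of Sherali and Adams \cite{SA}. It is well known that $d$ correspondences determine a rigid motion. This underlies the approximation algorithm of Jubran et al.\ \cite{JMKF}, and the theorem of Delle Rose et al.\ \cite{DR} that the $(d-1)$-dimensional Weisfeiler--Leman test decides congruence. Our proofs of Theorems~\ref{t:exact} and~\ref{t:approx} use rounding by conditioning \cite{BRS,GS} and volume sampling \cite{DRVW,DW}; these two ideas were brought together by Guruswami and Sinop \cite{GS}. Recent work treats global optimization of PM in the plane \cite{BCS}, Gaussian inputs in high dimension \cite{NSX}, and exactness of semi-definite alignment over finite groups \cite{CL}.

The closest lower bounds we know are for graph isomorphism \cite{OWWZ}. Through the reduction in \cite{DL} they concern levels below a small constant times $d$, and do not locate the threshold. Our signed density is a truncated Riesz product, in the spirit of pseudo-calibration \cite{BHK}. In its analysis we use a weight function of H\"ormander \cite{Hor}.

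\subsection{Conditions}

Theorems~\ref{t:exact} and~\ref{t:approx} allow repeated points, repeated eigenvalues and deficient rank. The relaxation has polynomial size when $d$ is fixed. We do not claim that solving it is faster than enumerating $d$-tuples of correspondences. The results describe what one convex program, with a feasible set independent of the data, can certify.

Theorem~\ref{t:lower} concerns noisy inputs with $n$ large, and gives no explicit bound on $n$. It does not say that level $d-2$ fails on noiseless inputs. Since the bad pairs form an open set, they can be taken to be generic.

\subsection{Paper organization}

Section~\ref{s:relax} defines the relaxations and Section~\ref{s:prop} lists their properties. Theorems~\ref{t:exact} and~\ref{t:approx} are proved in Section~\ref{s:recovery}. The proof of Theorem~\ref{t:lower} builds a signed measure on the skew-symmetric matrices (Section~\ref{s:flat}), moves it to $\OO(d)$ (Section~\ref{s:group}), and then passes to point clouds and permutations (Section~\ref{s:clouds}).

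\subsection{Notation}

The $j$-th column of $P$ is $P_j$, and $P_S$ is the submatrix with columns in $S\subseteq[n]=\{1,\dots,n\}$. For an assignment $\alpha:S\to[n]$ we write $X_\alpha=\prod_{j\in S}X_{\alpha(j)j}$ and $|\alpha|=|S|$. The degrees of a polynomial in the two groups of variables are $\deg_X$ and $\deg_R$. The uniform probability measure on the unit sphere of $\RR^d$ is $\sigma$.

\section{Convex relaxation}\label{s:relax}

The set $\OO(d)\times\Pi_n$ is defined by the equations
\begin{equation}\label{e:eqs}
\begin{gathered}
RR^T=R^TR=I,\qquad \textstyle\sum_iX_{ij}=1,\qquad \sum_jX_{ij}=1,\qquad X_{ij}^2=X_{ij},\\
X_{ij}X_{i'j}=X_{ij}X_{ij'}=0\quad(i\ne i',\ j\ne j').
\end{gathered}
\end{equation}
Let $k,r\ge1$. The unknown of PM-SDP$(k,r)$ is a linear functional $\mu$ on the real polynomials with $\deg_X\le k$ and $\deg_R\le2r$. It is \emph{feasible} if
\begin{enumerate}
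\item $\mu[1]=1$;
\item $\mu[fg]=0$ whenever $f=0$ is one of the equations \eqref{e:eqs} and $fg$ obeys the degree bounds;
\item $\mu[m\,p^2]\ge0$ whenever $m$ is a monomial in $X$, $\deg m+2\deg_Xp\le k$ and $\deg_Rp\le r$.
\end{enumerate}
These are linear and semi-definite constraints. The objective is
\[
\val(\mu)=\sum_je_j,\qquad e_j=\sum_i\mu\bigl[X_{ij}\,|RP_j-Q_i|^2\bigr]\ge0,
\]
and $\dist_{k,r}^2(P,Q)$ is its infimum. For $k\ge2$, the equations give $\val(\mu)=\mu[\|RP-QX\|_F^2]$. Every probability measure on $\OO(d)\times\Pi_n$ is feasible, so $\dist_{k,r}\le\dist$.

The plain Lasserre relaxation of order $t$ uses total degree $2t$ and only $m=1$ in the third constraint. It is no stronger than PM-SDP$(2t,t)$. It is at least as strong as PM-SDP$(t-1,1)$, because $mp^2$ and $(mp)^2$ agree modulo \eqref{e:eqs}. Hence its approximation ratio is unbounded for $2t\le d-2$, and at most $4d$ for $t\ge d+1$.

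\section{Properties of relaxation}\label{s:prop}

We call a function on $\OO(d)$ \emph{affine} if it is the restriction of an affine function of the entries. An example is $|Rx-y|^2=|x|^2+|y|^2-2\ip{Rx}{y}$, and $\mu$ does not distinguish between these two expressions.

\begin{proposition}\label{p:local}
Let $\mu$ be feasible and let $m$ be a monomial in $X$ of degree at most $k$. There is a non-negative measure $\lambda_m$ on $\OO(d)$ such that $\int f\,d\lambda_m=\mu[mf]$ for all affine $f$.
\end{proposition}

\begin{proof}
For unit vectors $x,y$ we have $0\le\mu[m|Rx-y|^2]=2\mu[m]-2y^T\mu[mR]x$. So the operator norm of $\mu[mR]$ is at most $\mu[m]$. The unit ball of this norm is $\conv\OO(d)$.
\end{proof}

Next we choose the points on which to condition. Let $1\le h\le\operatorname{rank}P$. \emph{Volume sampling} draws a set $S\subseteq[n]$ of size $h$ with probability proportional to $\mathrm{vol}(S)=\det(P_S^TP_S)$. Let $(P_l^*)_{l\in S}$ be the dual basis of $(P_l)_{l\in S}$ in their span. Let $C_{lj}=\ip{P_l^*}{P_j}$, and let $P_j^\perp=P_j-\sum_{l\in S}C_{lj}P_l$ be the component of $P_j$ orthogonal to this span. For $l\in S$ put
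\[
w_l=\sum_j\bigl(C_{lj}^2+|P_l^*|^2|P_j^\perp|^2\bigr)\ge1 .
\]

\begin{proposition}\label{p:volume}
$\EE_S\sum_{l\in S}w_le_l\le h\,\val(\mu)$.
\end{proposition}

\begin{proof}
Let $T=S\setminus\{l\}$. The $j$-th term of $w_l$ is $|P_l^*|^2$ times the squared distance from $P_j$ to the span of $P_T$, and $\mathrm{vol}(S)|P_l^*|^2=\mathrm{vol}(T)$. Thus $\mathrm{vol}(S)w_l=\sum_{j\notin T}\mathrm{vol}(T\cup\{j\})$. For fixed $l$, the sum of this over $S\ni l$ is at most
\[
\sum_{|T|=h-1}\ \sum_{j\notin T}\mathrm{vol}(T\cup\{j\})=h\sum_{|S|=h}\mathrm{vol}(S).\qedhere
\]
\end{proof}

\section{Exact recovery and stability}\label{s:recovery}

In this section $k\ge d$ and $\mu$ is feasible. If $P=0$, the objective is constant and both theorems follow from Proposition~\ref{p:local} and Birkhoff's theorem. So assume $P\ne0$.

\subsection{Rounding}

Let $h=\min(d-1,\operatorname{rank}P)$. We round $\mu$ in three steps.
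\begin{enumerate}
\item Draw $S$ of size $h$ by volume sampling, and fix a unit vector $z$ orthogonal to $P_S$. Draw $\alpha:S\to[n]$ with probability $\mu[X_\alpha]$.
\item Let $R_+\in\OO(d)$ minimize $\sum_{l\in S}w_l|RP_l-Q_{\alpha(l)}|^2$, and let $R_-=R_+(I-2zz^T)$. Put $\zeta(R)=\ip{Rz}{R_+z}$. Draw a sign with probability $\mu[X_\alpha(1\pm\zeta)]/(2\mu[X_\alpha])$, and let $\hat R=R_\pm$.
\item The matrix $\mu[X_\alpha(1\pm\zeta)X]/\mu[X_\alpha(1\pm\zeta)]$ is non-negative by Proposition~\ref{p:local}, and doubly stochastic by \eqref{e:eqs}. Draw a permutation matrix $\hat X$ with this mean.
\end{enumerate}

\begin{lemma}\label{l:round}
$\EE\|\hat RP-Q\hat X\|_F^2\le(1+\sqrt{12}\,h)^2\,\val(\mu)$.
\end{lemma}

\begin{proof}
First fix $S$, $\alpha$ and $R\in\OO(d)$, and put $\delta_l=(R-R_+)P_l$. By the choice of $R_+$,
\begin{equation}\label{e:min}
\sum_{l\in S}w_l|\delta_l|^2\le4\sum_{l\in S}w_l|RP_l-Q_{\alpha(l)}|^2 .
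\end{equation}
Let $\EE_\pm$ average over a sign drawn with probability $(1\pm\zeta(R))/2$. We claim that
\begin{equation}\label{e:point}
\EE_\pm|(R-R_\pm)P_j|^2\le3h\sum_{l\in S}\bigl(C_{lj}^2+|P_l^*|^2|P_j^\perp|^2\bigr)|\delta_l|^2 .
\end{equation}
Indeed, $(R-R_\pm)P_j=\sum_lC_{lj}\delta_l+(R-R_\pm)P_j^\perp$, and the first term has squared norm at most $h\sum_lC_{lj}^2|\delta_l|^2$. If $P_j^\perp\ne0$, then $P_S$ spans $z^\perp$ and $P_j^\perp$ is a multiple of $z$. We have $\EE_\pm|(R-R_\pm)z|^2=2(1-\zeta^2)$. Here $1-\zeta^2$ is the squared norm of the projection of $R^TR_+z$ onto $z^\perp$. This projection is $\sum_l\ip{R_+z}{\delta_l}P_l^*$, so $1-\zeta^2\le h\sum_l|P_l^*|^2|\delta_l|^2$. Now \eqref{e:point} follows from $|a+b|^2\le3|a|^2+\frac32|b|^2$.

For each $j$, the measures $\lambda_{X_\alpha X_{ij}}$ together form a probability distribution on triples $(\alpha,i,R)$. Let $\EE_j$ average over this distribution and then over the sign. Since $\zeta$ is affine, the expected cost of the rounding, given $S$, is $\sum_j\EE_j|R_\pm P_j-Q_i|^2$. Also $\sum_j\EE_j|RP_j-Q_i|^2=\val(\mu)$.

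The function $|\delta_l|^2$ is affine in $R$, so $\EE_j|\delta_l|^2=\sum_\alpha\mu[X_\alpha|\delta_l|^2]$ does not depend on $j$. Summing \eqref{e:point} over $j$ and using \eqref{e:min} therefore gives
\[
\sum_j\EE_j|(R-R_\pm)P_j|^2\le12h\sum_{l\in S}w_le_l .
\]
By Proposition~\ref{p:volume}, the average of the right side over $S$ is at most $12h^2\val(\mu)$. The triangle inequality in $L^2$ finishes the proof.
\end{proof}

This gives the factors $4d$ and $8$ in Theorem~\ref{t:approx}.

\begin{proof}[Proof of Theorem~\ref{t:exact}]
Probability measures on $\Iso(P,Q)$ give one inclusion. For the other, let $\val(\mu)=0$ and fix $S$. Draw $(\alpha,R)$ from the measures $\lambda_{X_\alpha}$, then a sign with probability $(1\pm\zeta(R))/2$, and then $\hat X$ as in step 3. The pair $(R_\pm,\hat X)$ has the law of the output of the rounding, so $R_\pm P=Q\hat X$ almost surely. All $e_l$ vanish, so \eqref{e:min} and \eqref{e:point} give $RP=R_\pm P$ almost surely. Thus $(R,\hat X)$ is a random exact solution, and its mean is $(\mu[R],\mu[X])$.
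\end{proof}

If $P$ has rank $d$ and $\dist(P,Q)=0$, the exact orthogonal solutions form a coset of a finite group. The random algorithm of \cite[Section~5]{DL} then applies: maximizing $\operatorname{tr}(W\mu[R])$ over the solutions of zero cost, with $W$ uniform on the unit sphere, returns each of them with equal probability.

\subsection{Higher levels}

We prove the last assertion of Theorem~\ref{t:approx}. Now let $h=\operatorname{rank}P$, and let the rows of $U\in\RR^{h\times n}$ be an orthonormal basis of the row space of $P$. Put $\Xi=RP-QX$ and $Y=QXU^T$. For $|S|\le k-2$ define
\[
V(S)=\sum_{\alpha:S\to[n]}\ \min_{\hat Y\in\RR^{d\times h}}\mu\bigl[X_\alpha\|Y-\hat Y\|_F^2\bigr].
\]
Modulo \eqref{e:eqs}, the columns $X_j$ with $j\in S$ become constants after multiplication by $X_\alpha$, so $\hat Y$ may depend linearly on them. The polynomial inequalities below differ by sums of squares of linear polynomials, so $\mu[X_\alpha\,\cdot\,]$ respects them.

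Start with a volume sample $S$ of size $h$. Then $P=P_SC$, and $\hat Y=QX_SCU^T$ satisfies $Y-\hat Y=(\Xi_SC-\Xi)U^T$. By Proposition~\ref{p:volume},
\[
\EE V(S)\le2\val(\mu)+2h\,\EE\sum_{l\in S}w_le_l\le4d^2\val(\mu).
\]
Next add an index $j$ drawn with probability $\pi_j=|U_j|^2/h$. Given $\hat Y$, let $G_j=(QX_j-\hat YU_j)U_j^T/\pi_j$. Then $\EE G_j=Y-\hat Y$, and
\[
\EE\|G_j\|_F^2\le h\|QX-\hat YU\|_F^2=h\|Y-\hat Y\|_F^2+h\|\Xi(I-U^TU)\|_F^2 .
\]
Using the new estimate $\hat Y+\theta G_j$ with $\theta=\eps^2/(32d)$, we get
\[
\EE V(S\cup\{j\})\le(1-\theta)V(S)+\theta^2d\,\val(\mu).
\]
After $\lceil\theta^{-1}\ln(128d^2/\eps^2)\rceil$ steps there is therefore a set $S$ with $V(S)\le\eps^2\val(\mu)/16$. Our assumption on $k$ ensures $|S|\le k-2$.

Let $\mu_\alpha=\mu[X_\alpha\,\cdot\,]/\mu[X_\alpha]$. Assignments with $\mu[X_\alpha]=0$ can be ignored, since their matrix of moments of total degree at most two is positive semi-definite with zero trace. As $\mu_\alpha[R]\in\conv\OO(d)$ and $\mu_\alpha[X]\in\conv\Pi_n$,
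\[
\dist^2(P,Q)\le\|P\|_F^2+\|Q\|_F^2-2\ip{\mu_\alpha[R]P}{Q\mu_\alpha[X]} .
\]
Since $\ip{RP}{QX}=\ip{Y+\Xi U^T}{Y}$, the right side equals
\[
\mu_\alpha\Bigl[\|\Xi\|_F^2+2\|Y-\mu_\alpha[Y]\|_F^2+2\ip{\Xi U^T}{Y-\mu_\alpha[Y]}\Bigr].
\]
Averaging over $\alpha$ and applying Cauchy--Schwarz gives
\[
\dist^2(P,Q)\le\val(\mu)+2V(S)+2\sqrt{V(S)\val(\mu)}\le(1+\eps)\val(\mu).
\]
This completes the proof of Theorem~\ref{t:approx}.

\section{A signed measure on skew-symmetric matrices}\label{s:flat}

We turn to Theorem~\ref{t:lower}; the local notation of Sections~\ref{s:prop} and~\ref{s:recovery} is no longer used. Let $\g$ be the space of skew-symmetric $d\times d$ matrices, with inner product $\ip AB=\sum_{a<b}A_{ab}B_{ab}$ and dimension $D$. Write $x\wedge\xi=x\xi^T-\xi x^T$, so that $\ip{x\wedge\xi}{A}=x^TA\xi$.

\begin{proposition}\label{p:flat}
Let $q\ge1$ and $0<\eps<\frac12$. For arbitrarily large $s$ there are non-zero vectors $x_j,\xi_j\in\RR^d$, signs $b_j$ $(1\le j\le M)$, and a continuous function $h:\g\to\RR$ supported in $\{|A|\le2s\}$, with the following properties. Put
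\[
\Psi(A)=1-\frac1M\sum_{j=1}^Mb_j\cos(x_j^TA\xi_j).
\]
\begin{enumerate}
\item[(a)] $\Psi(A)\ge\frac12$ for $|A|\le s^3$.
\item[(b)] $\int h=1$, $\int|h|\le s$ and $\int\Psi h\le4\eps$.
\item[(c)] Let $Y\ne0$ be a subspace of $\g$, let $A_0\in\g$, and let $p\ne0$ be a complex polynomial on $Y$ of degree at most $q$. If $F$ is square integrable on $U=\{A\in Y:|A_0+A|<3s\}$ and $p(-i\partial)F=0$ on $U$ in the sense of distributions, then
\[
\int_Uh(A_0+A)\,|F(A)|^2\,dA\ge0 .
\]
\end{enumerate}
\end{proposition}

By (a) and (b), $h$ must take negative values. By (c), solutions of differential equations of bounded order cannot detect them.

In the proof $M\to\infty$ with $d,q,\eps$ fixed, and constants $C$ depend only on $d$ and $q$. We set
\[
s=e^{\sqrt M},\qquad w=\lfloor M^{1/4}\rfloor .
\]

\subsection{Random frequencies}

Draw $x_j,\xi_j$ uniformly from $[-1,1]^d$ and $b_j$ uniformly from $\{-1,1\}$, all independently. For $v\in\ZZ^M$ put $\omega(v)=\sum_jv_j\,x_j\wedge\xi_j$. Call $v$ \emph{short} if it has at most $M^{1/3}$ non-zero coordinates, each at most $\exp(\log^2M)$ in absolute value. There are $s^{o(1)}$ short vectors, and they satisfy $|\omega(v)|\le s^{o(1)}$.

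Let $m_1,\dots,m_K$ be the monomials of degree at most $q$ on $\g$. Call a sequence $v^1,v^2,\dots$ in $\ZZ^M$ \emph{spread} if each term differs in more than $dK$ coordinates from every vector in the real span of the earlier terms.

\begin{lemma}\label{l:generic}
With probability tending to one, \textup{(a)} holds, $|\omega(v)|\ge s^{-1/10}$ for all short $v\ne0$, and
\begin{equation}\label{e:det}
\bigl|\det\bigl(m_a(\omega(v^l))\bigr)_{a,l=1}^K\bigr|\ge s^{-1/10}
\end{equation}
for all spread sequences $v^1,\dots,v^K$ of short vectors.
\end{lemma}

\begin{proof}
The function $\Psi$ is $C$-Lipschitz. For each $A$, Hoeffding's inequality gives $\Psi(A)\ge\frac34$ except with probability $e^{-M/32}$. A net of $(Cs^3)^D=e^{O(\sqrt M)}$ points gives (a).

The determinant is a polynomial in the $x_j,\xi_j$ with integer coefficients and degree at most $e=2qK$. We check that it is not the zero polynomial. Every non-trivial combination of the $v^l$ has more than $dK$ non-zero coordinates. So the matrix with rows $v^l$ keeps rank $K$ after any $dK$ columns are deleted. It therefore has invertible $K\times K$ submatrices on disjoint column sets $J_1,\dots,J_d$. Let $x_j$ be the $a$-th standard basis vector for $j\in J_a$, and zero for all other $j$. As the $\xi_j$ vary, $(\omega(v^l))_l$ then ranges over all of $\g^K$. The monomials are linearly independent, so the determinant is non-zero somewhere. Each entry of $\omega(v)$ above the diagonal is also a non-zero integer polynomial when $v\ne0$.

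Given a non-zero integer polynomial of degree at most $e$, choose a monomial of top degree and fix all variables not occurring in it. What remains is a polynomial $f$ in at most $e$ variables with a coefficient of modulus at least one. The inequality of Brudnyi and Ganzburg \cite{BG} says that $|f|\le\delta\max|f|$ on at most a fraction $4e\delta^{1/e}$ of the cube. So $|f|<s^{-1/10}$ has probability at most $Cs^{-1/(10e)}$. A union bound over $s^{o(1)}$ polynomials completes the proof.
\end{proof}

Fix such a choice, with all $x_j,\xi_j$ non-zero. The function
\[
c(v)=(1-\eps)^{\|v\|_1}\prod_jb_j^{v_j}
\]
is positive definite on $\ZZ^M$, being the Fourier transform of a product of Poisson kernels. We truncate it and define
\[
H(A)=\sum_{\|v\|_1\le w}c(v)\,e^{i\ip{\omega(v)}A}.
\]
This function is real, and $|H|\le s^{o(1)}$.

\subsection{Positivity near a hypersurface}

For a polynomial $p\ne0$ on $\g$ of degree at most $q$, put
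\[
\tilde p(z)=\max_{|y|\le1}|p(z+y)|,\qquad \Sigma_p=\{z\in\g:|p(z)|\le s^{-1/2}\tilde p(z)\}.
\]
Up to factors $C$, the number $\tilde p(z)$ is the largest modulus of a coefficient of $p(z+\cdot)$. In particular $\tilde p(z+y)\le C(1+|y|)^q\tilde p(z)$.

\begin{lemma}\label{l:thin}
Let $z\in\g$, and let $S$ be a finite set of vectors $v\in\ZZ^M$ with $z+\omega(v)\in\Sigma_p$. The matrix
\[
T_S=\bigl(c(v-v')\,\mathbf 1_{\|v-v'\|_1\le w}\bigr)_{v,v'\in S}
\]
has all eigenvalues at least $-o(1)$, uniformly in $p$, $z$ and $S$.
\end{lemma}

\begin{proof}
Join $v,v'\in S$ by an edge if $\|v-v'\|_1\le w$. We first show that there is a constant $C_0=C_0(d,q)$ such that a ball of radius $t\ge1$ in this graph has at most $(Mt)^{C_0}$ points, provided that $t$ is bounded by a fixed power of $M$.

By changing $z$ we may center the ball at $0$. Scan the ball in breadth-first order. Keep a vector whenever appending it leaves the sequence of kept vectors spread, and stop if $K$ vectors have been kept. A newly kept vector has a neighbor that was scanned earlier. That neighbor differs in at most $dK$ coordinates from a vector in the current span. So each kept vector adds at most $dK+w$ coordinates to the union of the supports. Its entries are at most $tw$ in absolute value. Hence all kept vectors are short.

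Suppose that $K$ vectors $v^l$ are kept. Then
\[
|p(z+\omega(v^l))|\le s^{-1/2+o(1)}\tilde p(z)\qquad(1\le l\le K).
\]
By \eqref{e:det} and Cramer's rule, all coefficients of $p(z+\cdot)$ are at most $s^{-2/5+o(1)}\tilde p(z)$, which is impossible. So every vector of the ball differs in at most $dK$ coordinates from a vector in one subspace of dimension less than $K$. The ball is thus covered by $M^{dK}$ subspaces of dimension at most $(d+1)K$. Each of them contains at most $(2tw+1)^{(d+1)K}$ points of the ball. This proves the bound.

Let $\lambda=M^{C_0}$ and $t=\lceil M\lambda\rceil$. Absolute row sums of $T_S$ are at most $\lambda$. On a ball $B$ of radius $t$, the matrix $T_B$ differs from the positive semi-definite matrix $(c(v-v'))$ by a matrix of norm at most $|B|(1-\eps)^w=o(1)$. Therefore $\|\lambda I-T_B\|\le\lambda+o(1)$.

The row of $(\lambda I-T_S)^t$ indexed by $v$ is supported in the ball $B$ of radius $t$ around $v$, where it agrees with the same row of $(\lambda I-T_B)^t$. The norm of a symmetric matrix is at most its largest absolute row sum, so
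\[
\|\lambda I-T_S\|\le(Mt)^{C_0/t}\,(\lambda+o(1))=\lambda+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:flat}]
Let $Y,A_0,p$ be as in (c). Extend $p$ to $\g$ through the orthogonal projection onto $Y$, and let $\omega_Y(v)$ be the projection of $\omega(v)$.

First let $G\in L^2(Y)$ have its unitary Fourier transform $\hat G$ supported in $\Sigma_p\cap Y$. For $z\in Y$ put $a_z(v)=\hat G(z+\omega_Y(v))\,e^{-i\ip{\omega(v)}{A_0}}$. By Plancherel's theorem,
\[
\int_Y\overline{a_z(v)}\,a_z(v')\,dz=\int_Ye^{i\ip{\omega(v-v')}{A_0+A}}|G(A)|^2\,dA .
\]
Apply Lemma~\ref{l:thin} to the restriction of $a_z$ to the box $\{1,\dots,J\}^M$. Integrate over $z$, divide by $J^M$ and let $J\to\infty$. This yields
\begin{equation}\label{e:onsigma}
\int_YH(A_0+A)|G(A)|^2\,dA\ge-o(1)\|G\|_2^2 .
\end{equation}

Fix a smooth real function $\varphi$ on $\g$, supported in the open unit ball, with $\int\varphi^2=1$. Let $F$ be as in (c), and let $\|F\|$ be its $L^2$ norm on $\{A\in Y:|A_0+A|\le s\}$. Put $\phi(A)=\varphi((A_0+A)/s)$ and $G=\phi F$. In orthonormal coordinates on $Y$, the Leibniz rule gives
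\[
0=\phi\,p(-i\partial)F=\sum_\beta\frac1{\beta!}\,(\partial^\beta p)(-i\partial)\bigl[((i\partial)^\beta\phi)\,F\bigr].
\]
The term $\beta=0$ is $p(-i\partial)G$. In every other term, the bracket has $L^2$ norm at most $C\|F\|/s$. Take Fourier transforms and use $|\partial^\beta p|\le C\tilde p$. We find that the part of $\hat G$ outside $\Sigma_p$ has norm at most $Cs^{-1/2}\|F\|$. Applying \eqref{e:onsigma} to the remaining part, and using $|H|\le s^{o(1)}$, we obtain
\begin{equation}\label{e:almost}
\int_YH(A_0+A)\,\phi(A)^2|F(A)|^2\,dA\ge-o(1)\|F\|^2 ,
\end{equation}
uniformly in $Y,A_0,p,F$.

Fix a continuous probability density $\chi$ on $\g$ which is supported in the ball of radius two and positive on the closed unit ball. Let
\[
h_0(A)=s^{-D}\bigl(\varphi(A/s)^2H(A)+\eps\,\chi(A/s)\bigr).
\]
By \eqref{e:almost}, $h_0$ satisfies (c) for large $M$. If $\|v\|_1\le1$, then
\[
s^{-D}\int\varphi(A/s)^2H(A)\,e^{-i\ip{\omega(v)}A}\,dA=c(v)+o(1).
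\]
Indeed, each of the $s^{o(1)}$ terms $v'\ne v$ of $H$ has $|\omega(v'-v)|\ge s^{-1/10}$, and so contributes $O(s^{-9/10})$. Since $0\le\Psi\le2$, it follows that $\int h_0=1+\eps+o(1)$ and $\int\Psi h_0\le3\eps+o(1)$. Also $\int|h_0|\le s^{o(1)}$. We take $h=h_0/\int h_0$.
\end{proof}

\section{A signed measure on the orthogonal group}\label{s:group}

Fix $d\ge3$ and $r\ge1$. The next lemma is the source of the number $d-2$.

\begin{lemma}\label{l:pde}
Let $0\le t\le(d-2)/2$. There is a non-zero left-invariant differential operator $Z_t$ on $\SO(2t+2)$, of order at most $d(r+1)$, which annihilates every function
\[
S\mapsto f_1(S)\,f_2(Sy_1,\dots,Sy_t),
\]
where $f_1,f_2$ are polynomials, $\deg f_1\le r$ and $y_1,\dots,y_t\in\RR^{2t+2}$.
\end{lemma}

\begin{proof}
We decompose functions under right translation and use standard facts from \cite{Knapp}. Irreducible representations of $\SO(2t+2)$ have integral highest weights $\lambda_1\ge\dots\ge\lambda_t\ge|\lambda_{t+1}|$. By the interlacing branching rule, restriction from $\SO(m)$ to $\SO(m-1)$ lowers the number of non-zero entries of a highest weight by at most one. The second factor is fixed by a conjugate of $\SO(t+2)$, so it involves only representations with $\lambda_{t+1}=0$.

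Highest weights in a tensor product are sums of a highest weight of one factor and a weight of the other. Weights of polynomials of degree at most $r$ have entries in $[-r,r]$. So the product involves only representations with $|\lambda_{t+1}|\le r$.

The polynomial $\prod_{a=1}^{t+1}\prod_{l=0}^r(z_a^2-l^2)$ is invariant under the Weyl group. By Harish-Chandra's isomorphism, there is a non-zero central element $Z_t$ of the complex enveloping algebra, of the same degree, which acts on each irreducible representation by the value of this polynomial at $z=\lambda+(t,\dots,1,0)$. This value is zero when $|\lambda_{t+1}|\le r$. For $t=0$, one may simply take $\prod_{l=0}^r(\partial_\theta^2+l^2)$ on the circle.
\end{proof}

We will use the Jackson kernels
\[
J_m(\cos\theta)=\Bigl(\frac{\sin(m\theta/2)}{m\sin(\theta/2)}\Bigr)^{2d^2}\qquad(0\le\theta\le\pi).
\]
Here $J_m$ is a polynomial of degree at most $d^2m$, and $0\le J_m(\cos\theta)\le\min(1,\pi/(m\theta))^{2d^2}$. For $m\theta\le\pi$ it is bounded below by a positive constant depending only on $d$.

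Fix $0<\eps<\frac12$. Apply Proposition~\ref{p:flat} with $q=d(r+1)$ and with $s\ge1/\eps$ large in terms of $d$. All these data are now fixed, and a new parameter $\ell$ tends to infinity. We give $\OO(d)$ and its subgroups the bi-invariant metric and volume induced by $\g$.

Define $h_\ell(\exp(A/\ell))=h(A)$ for $|A|\le2s$, and $h_\ell=0$ elsewhere on $\OO(d)$. Let $\Phi_\ell(R)=J_m(\operatorname{tr}R/d)$, where $m=\lfloor c\ell/s\rfloor$ and $c=c(d)>0$ is small. Since $\operatorname{tr}R/d=1-\|R-I\|_F^2/(2d)$, we have $\int\Phi_\ell^2=O(\ell^{-D})$, and $\Phi_\ell$ is bounded away from zero within distance $7s/\ell$ of $I$. Put
\[
\rho_\ell=\ell^D(h_\ell+\beta\Phi_\ell^2),
\]
where $\beta>0$ is independent of $\ell$ and so small that the second term has integral at most $\eps$. For large $\ell$, the integral of $\rho_\ell$ lies in $[\frac12,2]$. Let $\nu_\ell$ be the signed measure of total mass one proportional to $\rho_\ell\,dR$. Its total variation is bounded independently of $\ell$.

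For a subspace $E\subseteq\RR^d$, the group $\SO(E)$ acts as the identity on $E^\perp$. If $\dim E=2t+2$, any orthonormal basis of $E$ transfers $Z_t$ to $\SO(E)$.

\begin{lemma}\label{l:slice}
Fix $B_1>0$. For all large $\ell$ the following holds. If $\dim E=2t+2$, $R_0\in\OO(d)$, and $F$ is a real polynomial on $\SO(E)$ of degree at most $B_1\ell$ with $Z_tF=0$, then
\[
\int_{\SO(E)}\rho_\ell(R_0S)\,F(S)^2\,dS\ge0 .
\]
\end{lemma}

\begin{proof}
Suppose this fails along a sequence $\ell\to\infty$. The coset $R_0\SO(E)$ must meet the support of $h_\ell$. As $Z_t$ is left-invariant, we may assume $R_0=\exp(A_\ell/\ell)$ with $|A_\ell|\le2s$. Pass to a subsequence on which $t$ is constant, $A_\ell\to A_0$, and the chosen bases of $E$ converge. Through these bases we identify the Lie algebras of the groups $\SO(E)$ with their limit $Y\subseteq\g$. Normalize $F$ by
\begin{equation}\label{e:norm}
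\ell^{\dim Y}\int\Phi_\ell(R_0S)^2F(S)^2\,dS=1 .
\end{equation}

Along the rotations of a coordinate plane, a polynomial of degree $e$ is a trigonometric polynomial of degree at most $e$. So the corresponding invariant derivative increases its $L^2$ and $L^\infty$ norms by a factor of at most $e$. Apply this to $\Phi_\ell(R_0S)F(S)$ in $L^2$ and to $\Phi_\ell$ in $L^\infty$. Use the coordinates $S=\exp(A/\ell)$ on the ball $W=\{A\in Y:|A|<5s\}$. In these coordinates the first function is bounded in the Sobolev space $H^1(W)$. The second is uniformly Lipschitz and bounded away from zero. Hence $F(\exp(A/\ell))$ is bounded in $H^1(W)$. By Rellich's theorem, a subsequence converges in $L^2(W)$ to some $F_\infty$.

Let $e$ be the order of $Z_t$. In these coordinates the coefficients of $\ell^{-e}Z_t$ converge smoothly to those of a non-zero operator with constant coefficients, namely the principal part of $Z_t$ at the identity. This operator annihilates $F_\infty$ in the sense of distributions.

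The function $h_\ell(R_0S)$ vanishes unless $S$ is within distance $4s/\ell$ of $I$, and $h_\ell(R_0\exp(A/\ell))\to h(A_0+A)$ uniformly on $W$. The ball $W$ contains the set $U$ of Proposition~\ref{p:flat}(c). With \eqref{e:norm}, we conclude that
\[
\ell^{\dim Y-D}\int\rho_\ell(R_0S)F(S)^2\,dS\longrightarrow\int_Wh(A_0+A)F_\infty(A)^2\,dA+\beta\ge\beta ,
\]
a contradiction.
\end{proof}

Next we realize $\Psi$ as the cost of aligning functions on the sphere.

\begin{lemma}\label{l:waves}
Let $M'=2(M+d)$. For all large $\ell$ there are real functions $f_m,g_m$ $(1\le m\le M')$ on the unit sphere, bounded by $O(1)$ and with Lipschitz constants $O(\ell)$, such that
\[
\En(R)=\sum_m\int\bigl(f_m(u)-g_m(Ru)\bigr)^2d\sigma(u)
\]
satisfies $\frac14\le\En\le2+2d$ on $\OO(d)$ and $\int\En\,d\nu_\ell\le C_d\,\eps$. Here $C_d$ depends only on $d$.
\end{lemma}

\begin{proof}
Let $\varphi_j$ be a smooth real function with $\int\varphi_j^2d\sigma=1$, supported in a small cap around $\xi_j/|\xi_j|$ and independent of $\ell$. Define
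\[
\psi_j(u)=\varphi_j(u)\,e^{i\ell|\xi_j|\ip{x_j}u},\qquad \psi'_a(u)=e^{i\ell u_a/s^2}\quad(1\le a\le d),
\]
\[
\En_1(R)=\frac1{2M}\sum_j\|\psi_j-b_j\,\psi_j\circ R\|_2^2,\qquad
\En_2(R)=\frac12\sum_a\|\psi'_a-\psi'_a\circ R\|_2^2 .
\]
Taking real and imaginary parts puts $\En=\En_1+\En_2$ in the required form, and $\En\le2+2d$.

Uniformly for $|A|\le s^3$,
\[
\En_1(\exp(A/\ell))\longrightarrow1-\frac1M\sum_jb_j\int\varphi_j(u)^2\cos(|\xi_j|x_j^TAu)\,d\sigma(u).
\]
If the caps are small enough, the limit is within $\eps/s$ of $\Psi(A)$. By Proposition~\ref{p:flat}(a) and (b), for large $\ell$ we get $\En_1\ge\frac14$ at these rotations, and $\ell^D\int\En_1h_\ell\le6\eps$.

Further, $\En_2(R)=\sum_a(1-\hat\sigma(y_a))$, where $\hat\sigma(y)=\int\cos\ip yu\,d\sigma(u)$ and $y_a$ is the $a$-th row of $\ell(R-I)/s^2$. If $R$ is not of the form $\exp(A/\ell)$ with $|A|\le s^3$, then $|y_a|\ge c(d)s$ for some $a$. Since $\hat\sigma$ tends to zero at infinity and $s$ is large, $\En_2(R)\ge\frac12$. On the support of $h_\ell$, the inequality $1-\hat\sigma(y)\le|y|^2/2$ gives $\En_2\le C_d/s^2$. Hence $\ell^D\int\En_2|h_\ell|\le2C_d/s\le2C_d\eps$. Finally, the second term of $\rho_\ell$ contributes at most $(2+2d)\eps$.
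\end{proof}

\section{Failure at level $d-2$}\label{s:clouds}

\subsection{From doubly stochastic matrices to permutations}

Let $\B$ be the set of doubly stochastic $N\times N$ matrices. For a matrix $c$ of non-negative integers, write $|c|=\sum c_{ba}$ and $\gamma^c=\prod\gamma_{ba}^{c_{ba}}$. Given points $p_a,q_b\in\RR^d$ $(a,b\in[N])$, put
\[
\cost(R,\gamma)=\frac1N\sum_{a,b}\gamma_{ba}|Rp_a-q_b|^2 .
\]

\begin{lemma}\label{l:blow}
Let $\nu$ be a finite signed measure of total mass one on $\OO(d)\times\B$. Assume that
\begin{equation}\label{e:pos}
\int\gamma^c\,F(R,\gamma)^2\,d\nu\ge0\qquad\text{whenever }|c|+2\deg_\gamma F\le k\text{ and }\deg_RF\le r .
\end{equation}
Let $P,Q$ consist of $L$ copies of each $p_a$ and of each $q_b$, respectively, and let $n=NL$. Then
\[
\frac{\dist^2(P,Q)}n\ge\min_{\OO(d)\times\B}\cost,\qquad
\limsup_{L\to\infty}\frac{\dist_{k,r}^2(P,Q)}n\le\int\cost\,d\nu .
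\]
\end{lemma}

\begin{proof}
Divide $X\in\Pi_n$ into $L\times L$ blocks, and let $\Gamma(X)$ be the matrix of block sums. The objective of \eqref{e:pm} is $n\,\cost(R,\Gamma(X)/L)$, which gives the first inequality.

Let $\bar f(R,\Gamma)$ be the average of $f(R,X)$ over all $X$ with $\Gamma(X)=\Gamma$. Write $(\Gamma)_c=\prod_{a,b}\Gamma_{ba}(\Gamma_{ba}-1)\cdots(\Gamma_{ba}-c_{ba}+1)$. If an injective assignment $\alpha$ has block counts $c$, then $\overline{X_\alpha}$ is a positive constant times $(\Gamma)_c$. We claim that, if $\deg_Xp\le t$ and $\deg_Rp\le r$, then
\begin{equation}\label{e:claim}
\overline{X_\alpha p^2}\ \text{ is a sum of terms }(\Gamma)_c\,F(R,\Gamma)^2
\ \text{ with }|c|+2\deg_\Gamma F\le|\alpha|+2t,\ \deg_RF\le r .
\end{equation}

We use induction on $t$, the case $t=0$ being clear. Let $\Omega$ be the set of permutations extending $\alpha$. Let $\tau$ range over the transpositions of two rows, or of two columns, which lie in the same block and are not used by $\alpha$. The orbits in $\Omega$ of the group they generate are the level sets of $\Gamma$. The operator $\Delta=\sum_\tau(1-\tau)$ on functions on $\Omega$ is positive semi-definite, acts on each orbit separately, and does not raise degrees.

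Write $p=p_0+\Delta^{1/2}g$ on $\Omega$, where $p_0$ lies in the kernel of $\Delta$ and $g$ is orthogonal to the kernel. Both are obtained from $p$ by applying fixed polynomials in $\Delta$, so both obey the degree bounds of $p$. On each orbit,
\[
\sum_Xp^2=\sum_Xp_0^2+\frac12\sum_\tau\sum_X(g-\tau g)^2 .
\]
Here $p_0$ is the orbit average of $p$. By the formula for averages of monomials, applied to the unused rows and columns, it is a polynomial of degree at most $t$ in $\Gamma$. So it contributes a term of the required form.

Each monomial of $g-\tau g$ contains a variable from one of the two lines exchanged by $\tau$. Split $\Omega$ according to the entries of these two lines. Each part consists of the extensions of an assignment of size $|\alpha|+2$, and on it $g-\tau g$ agrees with a polynomial of degree at most $t-1$ in $X$. The induction hypothesis now gives \eqref{e:claim}.

Mix $\nu$ with an arbitrarily small multiple of a probability measure of full support. The finitely many quadratic forms \eqref{e:pos} then become positive definite on their finite-dimensional spaces of functions on $\OO(d)\times\B$. These spaces do not depend on $L$. For $\gamma\in\B$, let $\Gamma_L(\gamma)$ be a nearest integer point of $L\B$ to $L\gamma$, with ties broken in a fixed order. By Birkhoff's theorem $\Gamma_L(\gamma)/L\to\gamma$ uniformly, so $L^{-|c|}(\Gamma_L(\gamma))_c\to\gamma^c$ uniformly. Thus, for large $L$, all the forms
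\[
F\mapsto\int(\Gamma_L(\gamma))_c\,F(R,\Gamma_L(\gamma)/L)^2\,d\nu
\]
are positive definite. Define $\mu[f]=\int\bar f(R,\Gamma_L(\gamma))\,d\nu$. This is a signed measure of mass one on $\OO(d)\times\Pi_n$, so it satisfies all equality constraints. On $\Pi_n$ every monomial is zero or equals some $X_\alpha$ of no larger degree. So \eqref{e:claim} gives the positivity constraints. Finally, $\val(\mu)/n\to\int\cost\,d\nu$.
\end{proof}

\subsection{The point clouds}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Keep the data of Section~\ref{s:group}, and let $C_d$ denote constants depending only on $d$. Put $\eta=\eta_0/\ell$, where $\eta_0>0$ is independent of $\ell$ and so small that the functions $\eta g_m$ are $1$-Lipschitz for the Euclidean distance. For large $\ell$ we also have $|\eta f_m|,|\eta g_m|\le\frac12$. Consider the rippled spheres
\[
p_m(u)=(3m+\eta f_m(u))\,u,\qquad q_m(v)=(3m+\eta g_m(v))\,v\qquad(|u|=|v|=1,\ 1\le m\le M').
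\]

\emph{True matchings are expensive.} For all $R,m,m',u,v$,
\begin{equation}\label{e:sound}
|Rp_m(u)-q_{m'}(v)|^2\ge\tfrac12\eta^2\bigl(f_m(u)-g_m(Ru)\bigr)^2 .
\end{equation}
If $m\ne m'$, the left side is at least one. If $m=m'$, it is at least $\eta^2(f_m(u)-g_m(v))^2+|Ru-v|^2$, and we use the Lipschitz bound.

\emph{A local coupling.} Let $B$ be a large constant, independent of $\ell$. Let $\kappa(u,v)$ be the multiple of $J_{\lceil B\ell\rceil}(\ip uv)$ with $\int\kappa(u,v)\,d\sigma(v)=1$. The bounds on the Jackson kernel give $\int|u-v|^2\kappa(u,v)\,d\sigma(v)\le C_d(B\ell)^{-2}$. The maps $q_m$ have Lipschitz constants bounded independently of $\ell$, and $|Rp_m(u)-q_m(Ru)|=\eta|f_m(u)-g_m(Ru)|$. By the triangle inequality in $L^2$,
\begin{equation}\label{e:complete}
\sum_m\iint|Rp_m(u)-q_m(v)|^2\kappa(Ru,v)\,d\sigma(u)\,d\sigma(v)=\eta^2\bigl(\En(R)+O(1/B)\bigr),
\end{equation}
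uniformly in $R$ and $\ell$. Choose $B$ so large that the term $O(1/B)$, multiplied by the total variation of $\nu_\ell$, is at most $\eps$. Then fix $\ell$ so large that Lemma~\ref{l:waves} applies, and Lemma~\ref{l:slice} applies with $B_1=d^3(B+1)+r$.

\emph{Sampling.} Partition the sphere into $N_0$ cells of equal measure and small diameter, and choose a point in each cell. Evaluating all $p_m$ and all $q_m$ at these points gives two lists of $N=M'N_0$ points. An index $a\in[N]$ consists of a value of $m$ and a cell $V_a$. Put
\[
\gamma_{ba}(R)=N_0\int_{V_a}\int_{V_b}\kappa(Ru,v)\,d\sigma(v)\,d\sigma(u)
\]
if $a$ and $b$ have the same value of $m$, and $\gamma_{ba}(R)=0$ otherwise. This matrix is doubly stochastic. Let $\nu$ be the image of $\nu_\ell$ under $R\mapsto(R,\gamma(R))$. As the diameters tend to zero, the Riemann sums converge uniformly in $R$. So \eqref{e:sound}, \eqref{e:complete} and Lemma~\ref{l:waves} give, for a fine enough partition,
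\begin{equation}\label{e:gap}
\min_{\OO(d)\times\B}\cost\ge\frac{\eta^2}{10M'},\qquad\int\cost\,d\nu\le C_d\,\eps\,\frac{\eta^2}{M'} .
\end{equation}

\emph{Positivity.} We verify \eqref{e:pos}. Let $|c|=j$ and $\deg_\gamma F=t$, where $j+2t\le k\le d-2$. The function $\gamma(R)^c$ is a non-negative mixture of products $\prod_{l=1}^j\kappa(Ru_l,v_l)$, so it suffices to treat one such product. Since $2t+2\le d-j$, there is a subspace $E$ of dimension $2t+2$ orthogonal to $u_1,\dots,u_j$. The product is a non-negative constant on every coset $R_0\SO(E)$.

On this coset, $S\mapsto F(R_0S,\gamma(R_0S))$ is a polynomial of degree at most $B_1\ell$. It is an integral of functions
\[
f_1(S)\prod_{l=1}^{t'}\kappa(R_0Su'_l,v'_l),\qquad t'\le t,\quad\deg f_1\le r .
\]
Each factor $\kappa(R_0Su'_l,v'_l)$ is a polynomial in $Sy_l$, where $y_l$ is the projection of $u'_l$ onto $E$. By Lemma~\ref{l:pde}, $Z_t$ annihilates all these functions. By Lemma~\ref{l:slice}, the integral over each coset is non-negative. Integrating over the cosets proves \eqref{e:pos}.

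Lemma~\ref{l:blow} and \eqref{e:gap} now give $P,Q$ and a feasible $\mu$ with $\val(\mu)<C_d\,\eps\,\dist^2(P,Q)$. Take $\eps<1/(C_d\Lambda^2)$. For this fixed $\mu$, both sides are continuous in $(P,Q)$, so the inequality holds on an open set.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BHK} B.~Barak, S.~Hopkins, J.~Kelner, P.~Kothari, A.~Moitra and A.~Potechin, \emph{A nearly tight sum-of-squares lower bound for the planted clique problem}, SIAM J. Comput. 48 (2019).

\bibitem{BRS} B.~Barak, P.~Raghavendra and D.~Steurer, \emph{Rounding semidefinite programming hierarchies via global correlation}, FOCS 2011.

\bibitem{BCS} S.~S.~Bhattacharjee, D.~Campbell and R.~Shome, \emph{Globally optimal correspondence-free planar point set alignment}, arXiv:2610.10408.

\bibitem{BG} Yu.~A.~Brudnyi and M.~I.~Ganzburg, \emph{On an extremal problem for polynomials in $n$ variables}, Math. USSR Izv. 7 (1973).

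\bibitem{CL} D.~Cifuentes and Z.~Li, \emph{On the exactness of non-unique game SDP over finite groups}, arXiv:2611.36591.

\bibitem{DR} V.~Delle Rose, A.~Kozachinskiy, C.~Rojas, M.~Petrache and P.~Barcel\'o, \emph{Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points}, NeurIPS 2023.

\bibitem{DW} M.~Derezi\'nski and M.~K.~Warmuth, \emph{Unbiased estimates for linear regression via volume sampling}, NeurIPS 2017.

\bibitem{DRVW} A.~Deshpande, L.~Rademacher, S.~Vempala and G.~Wang, \emph{Matrix approximation and projective clustering via volume sampling}, Theory Comput. 2 (2006).

\bibitem{DL} N.~Dym and Y.~Lipman, \emph{Exact recovery with symmetries for Procrustes matching}, arXiv:1606.01548.

\bibitem{GS} V.~Guruswami and A.~K.~Sinop, \emph{Lasserre hierarchy, higher eigenvalues, and approximation schemes for graph partitioning and quadratic integer programming with PSD objectives}, FOCS 2011.

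\bibitem{Hor} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators II}, Springer, 1983.

\bibitem{JMKF} I.~Jubran, A.~Maalouf, R.~Kimmel and D.~Feldman, \emph{Provably approximated point cloud registration}, ICCV 2021.

\bibitem{Knapp} A.~W.~Knapp, \emph{Lie Groups Beyond an Introduction}, 2nd ed., Birkh\"auser, 2002, Chapters V and IX.

\bibitem{Las} J.~B.~Lasserre, \emph{Global optimization with polynomials and the problem of moments}, SIAM J. Optim. 11 (2001).

\bibitem{Maron} H.~Maron, N.~Dym, I.~Kezurer, S.~Kovalsky and Y.~Lipman, \emph{Point registration via efficient convex relaxation}, ACM Trans. Graph. 35 (2016).

\bibitem{NSX} X.~Niu, T.~Schramm and J.~Xu, \emph{High-dimensional Procrustes matching via tree counts}, arXiv:2607.08538.

\bibitem{OWWZ} R.~O'Donnell, J.~Wright, C.~Wu and Y.~Zhou, \emph{Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs}, SODA 2014.

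\bibitem{SA} H.~D.~Sherali and W.~P.~Adams, \emph{A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems}, SIAM J. Discrete Math. 3 (1990).

\end{thebibliography}

\end{document}
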